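# CAViaR Model Selection with Many Predictors, Unknown Order and Nearly Common Roots

Claude

*Autonomous unpublished manuscript*

**Keywords:** adaptive Lasso | CAViaR model | high dimension | minimax selection | oracle property

## ABSTRACT

The existing oracle theorem for selecting a conditional autoregressive value at risk (CAViaR) model needs a fixed dimension, an exact finite first-step model for the latent quantile, and a rank condition that fails when both lag orders are overspecified. We remove these three requirements with a procedure built from convex programs. Under stability, density, design, sparsity and minimum-signal conditions, it recovers the order and support of the minimal recursion and has the limiting covariance of the nonlinear CAViaR estimator that knows them. The order and the number of relevant series may grow slowly with the sample size $T$. Under boundedness and geometric mixing, the number $N$ of candidate series may reach $\exp(T^{1-c})$. The required signal depends on a Hankel singular value $\kappa$, which is small near a common root. On a class of second-order models with $T^c\le N\le\exp(T^{1-c})$ and $\kappa\ge T^{c-1/2}$, the minimax signal threshold for exact selection has order $\sqrt{\log N/T}+1/(\kappa\sqrt T)$, and the suitably tuned procedure attains it.

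## 1 | Introduction

The CAViaR model of Engle and Manganelli (2004) describes tail risk by a recursion in which a conditional quantile depends on its own lags and on observed predictors. White, Kim, and Manganelli (2015) extended it to systems of quantiles. Patton, Ziegel, and Chen (2019) and Cai, Tan, and He (2026) combined such recursions with dynamic expected shortfall. These methods take the specification as given and minimize a nonconvex criterion. For linear GARCH models, Xiao and Koenker (2009) avoided that criterion by starting from a long quantile autoregression.

The closest work to ours is Cai, Fang, and Tian (2024), henceforth CFT. They insert fitted lagged quantiles into a quantile regression with the adaptive Lasso penalty of Zou (2006). Their Theorem 2 gives sparsity and asymptotic normality, but its scope is limited. The dimension is fixed, and the proof treats the quantile as exactly linear in finitely many observed variables. The design matrix must be nonsingular, which fails when both lag orders are too large (Section 2.1). Moreover, the limiting covariance is a block of the full-model two-step covariance, so it still depends on the irrelevant regressors and on the first step.

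Related results exist for other models with latent lags. Chen and Chan (2011) and Chan, Ling, and Yau (2020) studied oracle properties for ARMA models of fixed dimension. Wilms et al. (2023) obtained error bounds for large VARMA models, with the target defined through a penalty. Zambom and Saunders (2026) selected among finitely many GARCH-X covariates, and arXiv:2612.44858 treats inference in sparse duration models. Belloni and Chernozhukov (2011) and Kato (2011) analyzed high-dimensional quantile regression without latent lags. We know of no oracle theorem for high-dimensional CAViaR models.

We prove such a theorem for a modified procedure, under Assumptions A1–A6 below. It allows an unknown and growing order, many predictors, and nearly common roots, and its covariance has no first-step term. We also show that the usual signal condition of order $\sqrt{\log N/T}$ is insufficient. Near a common root an additional term is needed, whose order we determine on a class of second-order models. That nearly common roots slow down estimation is well known (Andrews and Cheng 2012). Our result concerns their cost for exact selection.

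The procedure draws on several established ideas. A long regression followed by a filtered Gauss–Newton step follows Hannan and Rissanen (1982). The reweighting scheme and its contraction argument adapt Zhang (2013). Reading the order from a Hankel matrix goes back to Ho and Kalman (1966); see Djehiche and Mazhar (2022) for a statistical treatment. Fonken, Ramaswamy, and Van den Hof (2021) used a group Lasso with high-order models in least squares identification.

Section 2 gives the model, the procedure and the theorems. Section 3 works out three examples, and Section 4 concludes. The proofs are in two appendices.

## 2 | Model Framework

### 2.1 | Model Setup

Let $\{(Y_t,X_t)\}_{t\in\mathbb Z}$ be strictly stationary, with $X_t\in\mathbb R^N$. A component of $X_t$ may be a function of $Y_t$, such as $|Y_t|$. The law of the process, including $N$, may change with $T$. Let $\mathcal F_t$ be the history through time $t$ and fix $\tau\in(0,1)$. The $\tau$th quantile of $Y_t$ given $\mathcal F_{t-1}$ satisfies

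$$q_t=\alpha_0+\sum_{i=1}^r\alpha_i^\top X_{t-i}+\sum_{j=1}^r\beta_jq_{t-j}.\tag{1}$$

Write $a(z)=\sum_{i=1}^r\alpha_iz^i=(a_1(z),\dots,a_N(z))^\top\ne0$ and $b(z)=1-\sum_{j=1}^r\beta_jz^j$. A common factor of $a$ and $b$ can be cancelled, so our target is the *minimal* recursion: $b,a_1,\dots,a_N$ have no common zero and $r=\max(\deg a,\deg b)$. Under stability,

$$q_t=\mu+\sum_{i\ge1}\phi_i^\top X_{t-i},\qquad \phi(z)=\sum_{i\ge1}\phi_iz^i=\frac{a(z)}{b(z)},\qquad\mu=\frac{\alpha_0}{b(1)}.$$

Lagging (1) once shows that $(1,X_{t-1},\dots,X_{t-p},q_{t-1},\dots,q_{t-q})$ is exactly collinear whenever $p>\deg a$ and $q>\deg b$. Assumption A5 of CFT then fails.

Let $\theta=(\mu,\alpha_1^\top,\dots,\alpha_r^\top,\beta_1,\dots,\beta_r)^\top$, and call its entries other than $\mu$ slopes. The set $\mathcal A$ indexes $\mu$ and the nonzero slopes, and $\theta_{\min}$ is the smallest modulus of a nonzero slope. The relevant series are $\mathcal S=\{k:a_k\ne0\}$, with $s=|\mathcal S|$. Define the Hankel operator and its smallest singular value by

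$$Hu=\Big(\sum_{j=1}^ru_j\phi_{i-j}\Big)_{i>r},\qquad \kappa=\min_{u\in\mathbb R^r,\ \|u\|=1}\|Hu\|,$$

where $\|\cdot\|$ is the Euclidean norm.

Minimality implies $\kappa>0$. Indeed, suppose $Hu=0$ with $u\ne0$, and put $u(z)=\sum_ju_jz^j$. Then $ua/b$ is a polynomial of degree at most $r$, so $u=bw$ for a polynomial $w\neq0$ with $w(0)=0$. Both $bw$ and $aw$ have degree at most $r$, contradicting the definition of $r$. Along a sequence of models, however, $\kappa$ may tend to zero.

### 2.2 | Model Selection Procedure

Choose a truncation lag $n$ and a slowly diverging number $g$. The data are $Y_1,\dots,Y_T$ and $X_{1-n},\dots,X_{T-1}$. Put $M_t=(1,X_{t-1}^\top,\dots,X_{t-n}^\top)^\top$, $\psi_\tau(u)=\tau-I(u\le0)$, $\rho_\tau(u)=u\psi_\tau(u)$, and

$$\mathcal L(\pi)=\frac1T\sum_{t=1}^T\rho_\tau(Y_t-M_t^\top\pi),\qquad\lambda_0=\sqrt{\frac{n+\log N}{T}},\qquad\Delta=\lambda_0+\frac{\sqrt{\log(2r)}}{\kappa\sqrt T}.$$

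We identify $\pi$ with an intercept and a vector lag polynomial. The block $\pi_{[k]}\in\mathbb R^n$ holds the coefficients of series $k$. Power series used as regression coefficients are truncated after $z^n$. In this notation the true vector is $\pi^*=(\mu,\phi)$.

**Algorithm** (any minimizer may be used at each step):

1. *Select the series.* Set $\mathcal S_0=\emptyset$. For $l=1,\dots,\lceil\log_2T\rceil$, compute the adaptive group Lasso
$$\pi^{(l)}\in\arg\min_\pi\Big\{\mathcal L(\pi)+g\lambda_0\sum_{k\notin\mathcal S_{l-1}}\|\pi_{[k]}\|\Big\},\qquad\mathcal S_l=\{k:\|\pi^{(l)}_{[k]}\|>g^2\lambda_0\}.$$
Call the last set $\hat{\mathcal S}$. Let $(\tilde\mu,\tilde\phi)$ minimize $\mathcal L$ using only these series.

2. *Select the order.* Let $\hat r$ be the smallest $j\ge1$ with
$$\min_{u\in\mathbb R^j}\sum_{i=j+1}^n\Big\|\tilde\phi_i-\sum_{l=1}^ju_l\tilde\phi_{i-l}\Big\|^2\le\frac{(1+n|\hat{\mathcal S}|)^2}{T}.\tag{2}$$
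Put $\tilde b(z)=1-\sum_lu_lz^l$ at the minimizer. Let $\hat\kappa$ be the smallest singular value of the design in (2) at $j=\hat r$. Define $\hat\Delta$ as $\Delta$ with $(\hat r,\hat\kappa)$ in place of $(r,\kappa)$.

3. *Fit the recursion.* For a parameter $\vartheta$ of order $\hat r$ with components $(\mu',a',b')$, define the affine map
$$\pi(\vartheta)=\Big(\mu',\ \tilde\phi+\frac{a'-b'\tilde\phi}{\tilde b}\Big).\tag{3}$$
Let $\check\theta$ minimize $\mathcal L(\pi(\vartheta))$ subject to $a_k'=0$ for $k\notin\hat{\mathcal S}$.

4. *Select the coefficients.* Let $\hat{\mathcal A}$ index the intercept and the slopes with $|\check\theta_j|>g\hat\Delta$. Let $\hat\theta$ minimize $\mathcal L(\pi(\vartheta))$ over $\vartheta$ supported on $\hat{\mathcal A}$.

Steps 3 and 4 are linear quantile regressions. Up to truncation, setting $\tilde b=1$ in (3) gives the regression on fitted lagged quantiles used by CFT. The reason for the filter $1/\tilde b$ is the identity

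$$\pi(\theta)-\pi^*=\Big(0,\ \frac{(b-\tilde b)(\phi-\tilde\phi)}{\tilde b}\Big),\tag{4}$$

which follows from $a=b\phi$. The preliminary errors enter it only through their product.

Every quantile regression above has a free intercept, and only slopes pass between steps. Shifting $X_t$ therefore changes no slope estimate. We assume $EX_t=0$, which restricts only the statements about $\mu$.

### 2.3 | Asymptotic Theory

#### 2.3.1 | Notations and Assumptions

Positive constants $c,C$ do not depend on $T$ and may change between appearances. Norms of power series are norms of their coefficient sequences. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\max}$ is the largest absolute entry.

Put $m=1+sn$ and $\varepsilon_t=Y_t-q_t$. With $h_t$ as in A2, let $\Sigma=E[M_tM_t^\top]$ and $B=E[h_t(0)M_tM_t^\top]$. Their sample averages are $\hat\Sigma$ and $\hat B$.

**Assumptions:**

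**A1.** $\|b\|_1+\max_k\|a_k\|_1\le C$, and $1/b(z)=\sum_i\gamma_iz^i$ with $\sum_i|\gamma_i|e^{ci/r}\le C$.

**A2.** Given $\mathcal F_{t-1}$, $\varepsilon_t$ has a density $h_t$ with $h_t(0)\le C$ and $|h_t(u)-h_t(0)|\le C|u|$ for $|u|\le c$.

**A3.** $\lambda_{\min}(B)\ge c$. Also, $v^\top\Sigma v\le C\|v\|^2$ whenever $v_{[k]}\ne0$ for at most one $k\notin\mathcal S$.

**A4.** $P(\max_{1\le t\le T}\|M_t\|_\infty\le K)\to1$ for a sequence $K\ge1$, and $m^2(\|\hat\Sigma-\Sigma\|_{\max}+\|\hat B-B\|_{\max})=o_p(1)$.

**A5.** (i) $n/(r\log T)\to\infty$; (ii) $Km^3\lambda_0\log^3T\to0$; (iii) $\sqrt r\,m/(\kappa\sqrt T)\to0$.

**A6.** $g\to\infty$, $g\le\log T$ and $\theta_{\min}\ge g^3\Delta$.

**Remark 1.** A1 holds for every fixed stable recursion. For growing $r$, its conditions on $b$ hold if $\sum_j|\beta_j|\le1-c$. A3 concerns lags of the observed series only, so the collinearity in Section 2.1 does not affect it. It is a condition on long lag vectors that CFT do not impose. Some $g$ satisfies A6 whenever $\theta_{\min}/\Delta\to\infty$.

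The next result gives primitive conditions for A4.

**Proposition 1.** *Assume A2. For all $j,k$, let the strong mixing coefficients of $(X_{t,j},X_{t,k},h_t(0))$ be at most $\chi(l)$. Then A4 and A5(ii) hold in each of the following cases.*

1. *For some $\nu\in(0,1)$, $\max_kE|X_{t,k}|^{2+\nu}\le C$ and $\chi(l)\le Cl^{-\nu}$. Moreover, $Nn\le T^{c_0}$ for a sufficiently small $c_0=c_0(\nu)>0$.*
2. *$\max_kEX_{t,k}^4\le C$ and $\chi(l)\le e^{-cl}$. Moreover, some $K\ge1$ satisfies $NT\max_kP(|X_{t,k}|>K)\to0$ and $K^2m^3\lambda_0\log^3T\to0$.*

For bounded $r$ and $s$, take $n=\lceil\log^2T\rceil$. Case 2 then allows $\log N\le T^{1-c}$ for bounded predictors and $\log N\le T^{1/3-c}$ for sub-Gaussian ones.

#### 2.3.2 | Oracle Properties

Let $G_t=\partial q_t/\partial\theta$. With $L$ the lag operator, its entries are $1$, $b(L)^{-1}X_{t-i,k}$ and $b(L)^{-1}(q_{t-j}-\mu)$. Let $\mathcal U$ index $\mu$, all the $\beta_j$, and all $r$ coefficients of each $a_k$ with $k\in\mathcal S$. For $\mathcal A\subseteq\mathcal I\subseteq\mathcal U$, put

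$$D_{\mathcal I}=E[h_t(0)G_{t,\mathcal I}G_{t,\mathcal I}^\top].$$

On the event $\hat r=r$, let $\hat\theta^{\mathcal I}$ minimize $\mathcal L(\pi(\vartheta))$ over $\vartheta$ supported on $\mathcal I$.

**Theorem 1.** *Assume A1–A6, and let $\mathcal I$ be deterministic with $\mathcal A\subseteq\mathcal I\subseteq\mathcal U$.*

1. *Series and order: $P(\hat{\mathcal S}=\mathcal S,\ \hat r=r)\to1$, and $\hat\kappa/\kappa\to1$ in probability.*
2. *Asymptotic representation:*
$$\Big\|D_{\mathcal I}^{1/2}\Big\{\sqrt T(\hat\theta^{\mathcal I}-\theta)_{\mathcal I}-D_{\mathcal I}^{-1}\frac1{\sqrt T}\sum_{t=1}^T\psi_\tau(\varepsilon_t)G_{t,\mathcal I}\Big\}\Big\|=o_p(1).$$
3. *Uniform error: $\|\hat\theta^{\mathcal I}-\theta\|_\infty=O_p(\Delta)$.*

**Theorem 2 (Oracle).** *Assume A1–A6, and put $\Omega=D_{\mathcal A}^{-1}E[G_{t,\mathcal A}G_{t,\mathcal A}^\top]D_{\mathcal A}^{-1}$.*

1. *Asymptotic normality: for every deterministic sequence of nonzero $u\in\mathbb R^{|\mathcal A|}$,*
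$$\frac{\sqrt T\,u^\top(\hat\theta_{\mathcal A}-\theta_{\mathcal A})}{\sqrt{\tau(1-\tau)u^\top\Omega u}}\xrightarrow{d}N(0,1).$$
2. *Sparsity: with probability tending to one, $\hat r=r$, $\hat{\mathcal A}=\mathcal A$, and every slope of $\hat\theta$ has the correct sign.*

**Remark 2.** The matrix $\tau(1-\tau)\Omega$ is the covariance formula of Engle and Manganelli (2004) for the true submodel. When $h_t(0)$ is constant, it equals the semiparametric bound of Komunjer and Vuong (2010) for that submodel. For a fixed law satisfying A1–A3 and the moment and mixing conditions of Proposition 1(1), the choices $n=\lceil\log^2T\rceil$ and $g=\log\log T$ satisfy A4–A6 for large $T$.

#### 2.3.3 | Optimality of the Signal Condition

Let $\mathcal M(\kappa_0,x)$ be the following class of laws. The $X_{t,k}$ are independent symmetric signs. The errors $\varepsilon_t$ are independent of the predictors and i.i.d. normal, with variance one and $\tau$th quantile zero. The minimal recursion has $b(z)\ne0$ for $|z|<3/2$, and

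$$r=2,\qquad s\le2,\qquad\max_k\|a_k\|_1\le2,\qquad\kappa\ge\kappa_0,\qquad\theta_{\min}\ge x.$$

**Theorem 3.** *Let $N\ge5$, $0<\kappa_0\le1/4$ and $0<x\le1/8$, and put*
$$\Delta_0=\sqrt{\frac{\log N}T}+\frac1{\kappa_0\sqrt T}.$$

1. *If $x\le\Delta_0/12$, every selector $\bar{\mathcal A}$ based on $Y_1,\dots,Y_T$ and the predictors has $\sup_{\mathcal M(\kappa_0,x)}P(\bar{\mathcal A}\ne\mathcal A)\ge1/4$.*
2. *Suppose $T^c\le N\le\exp(T^{1-c})$, $\kappa_0\ge T^{c-1/2}$ and $x/\Delta_0\to\infty$. With $g=\min\{\log T,(x/\Delta_0)^{1/4}\}$ and $n=\lceil g\log T\rceil$, the algorithm has $\sup_{\mathcal M(\kappa_0,x)}P(\hat{\mathcal A}\ne\mathcal A)\to0$.*

## 3 | Examples

**Example 1.** The first simulation design of CFT is $q_t=-0.2+0.2X_{t-1}-0.2X_{t-6}+0.6q_{t-3}$, with i.i.d. Gaussian predictors and independent asymmetric Laplace errors. Their rank condition fails for two of their three candidate orders, $(10,6)$ and $(8,8)$. Here the recursion is minimal and stable, the density is Lipschitz, and $\Sigma$ and $B$ are diagonal. Theorem 2 applies with the tuning of Remark 2. By Proposition 1(2), it still applies after adding $\lfloor\exp(T^{1/4})\rfloor$ independent standard Gaussian white noise series.

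**Example 2.** Let $Y_t=\sigma_tZ_t$ and $\sigma_t=\omega_0+\omega_1|Y_{t-1}|+\omega_2\sigma_{t-1}$, with positive coefficients and $E(\omega_1|Z_t|+\omega_2)^3<1$. Let the i.i.d. $Z_t$ have a Lipschitz density $f$ that is positive at their $\tau$th quantile $z_\tau\ne0$. Then $q_t=z_\tau\sigma_t$ is the symmetric absolute value CAViaR model, with $X_t=|Y_t|-E|Y_t|$. A1 and A2 hold.

Although $h_t(0)=f(z_\tau)/\sigma_t$ need not be bounded away from zero, A3 holds too. The process $X_t$ is a stable, invertible ARMA(1,1) with martingale difference innovations $\sigma_t(|Z_t|-E|Z_t|)\in L_3$. For $U=v^\top M_t$, its spectral density and Burkholder's inequality give

$$c\|v\|\le\|U\|_{L_2}\le\|U\|_{L_3}\le C\|v\|.$$

Hölder's inequality gives $(EU^2)^2\le E(U^2/\sigma_t)\|\sigma_t\|_{L_3}\|U\|_{L_3}^2$, so $v^\top Bv\ge c\|v\|^2$. Theorem 2 therefore applies whenever $(Y_t,\sigma_t)$ is strongly mixing at a polynomial rate.

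**Example 3.** Take $N=1$, with predictors and errors as in Theorem 3. For $0<x\le1/8$, compare

$$\phi^{\rm I}(z)=\frac{z+xz^2}{1-z/2},\qquad\phi^{\rm II}(z)=\frac{z}{(1-z/2)(1-xz)}.$$

The first model adds a small second predictor lag to a CAViaR(1,1), and the second adds a small second quantile lag. Both have $\theta_{\min}\ge x/2$ and $|\phi_1\phi_3-\phi_2^2|\ge x/2$. As in the proof of Theorem 3, this gives $\kappa\ge x/4$. If $xT^{1/4}\to\infty$, Theorem 2 identifies the correct model, using $n=\lceil\log^2T\rceil$ and a slow enough $g$.

On the other hand, $\|\phi^{\rm I}-\phi^{\rm II}\|=O(x^2)$. For $x=O(T^{-1/4})$ the Kullback–Leibler divergence is bounded, so no test is consistent. The boundary for distinguishing these two specifications is thus $T^{-1/4}$.

## 4 | Conclusion

Under A1–A6, convex programs recover the minimal CAViaR recursion among many candidate predictors and estimate it with the limiting covariance available when the specification is known. Nearly common roots raise the signal needed for selection, by an amount that is unavoidable on the class in Theorem 3. We do not claim that the sparsity exponent in A5(ii), or the dependence on a growing order, is optimal. Data-driven tuning and finite-sample performance are not studied here.

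## References

Andrews, D. W. K., and X. Cheng. 2012. "Estimation and Inference with Weak, Semi-Strong, and Strong Identification." *Econometrica* 80: 2153–2211.

arXiv:2612.44858. "Inference for Sparse Autoregressive Conditional Duration Models with Possibly Infinite Mean." Preprint.

Belloni, A., and V. Chernozhukov. 2011. "$\ell_1$-Penalized Quantile Regression in High-Dimensional Sparse Models." *Annals of Statistics* 39: 82–130.

Bercu, B., and A. Touati. 2008. "Exponential Inequalities for Self-Normalized Martingales with Applications." *Annals of Applied Probability* 18: 1848–1869.

Cai, P., K. M. Tan, and X. He. 2026. "Estimation and Inference for the Joint Autoregressive Quantile-Expected Shortfall Model." arXiv:2610.25730.

Cai, Z., Y. Fang, and D. Tian. 2024. "CAViaR Model Selection via Adaptive Lasso." *Journal of Time Series Analysis*.

Chan, N. H., S. Ling, and C. Y. Yau. 2020. "Lasso-Based Variable Selection of ARMA Models." *Statistica Sinica* 30: 1925–1948.

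Chen, K., and K.-S. Chan. 2011. "Subset ARMA Selection via the Adaptive Lasso." *Statistics and Its Interface* 4: 197–205.

Djehiche, B., and O. Mazhar. 2022. "Efficient Learning of Hidden State LTI State Space Models of Unknown Order." arXiv:2202.01625.

Engle, R. F., and S. Manganelli. 2004. "CAViaR: Conditional Autoregressive Value at Risk by Regression Quantiles." *Journal of Business & Economic Statistics* 22: 367–381.

Fonken, S. J. M., K. R. Ramaswamy, and P. M. J. Van den Hof. 2021. "A Scalable Multi-Step Least Squares Method for Network Identification with Unknown Disturbance Topology." arXiv:2106.07548.

Hall, P., and C. C. Heyde. 1980. *Martingale Limit Theory and Its Application*. Academic Press.

Hannan, E. J., and J. Rissanen. 1982. "Recursive Estimation of Mixed Autoregressive-Moving Average Order." *Biometrika* 69: 81–94.

Ho, B. L., and R. E. Kalman. 1966. "Effective Construction of Linear State-Variable Models from Input/Output Functions." *Regelungstechnik* 14: 545–548.

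Kato, K. 2011. "Group Lasso for High Dimensional Sparse Quantile Regression Models." arXiv:1103.1458.

Knight, K. 1998. "Limiting Distributions for $L_1$ Regression Estimators under General Conditions." *Annals of Statistics* 26: 755–770.

Komunjer, I., and Q. Vuong. 2010. "Semiparametric Efficiency Bound in Time-Series Models for Conditional Quantiles." *Econometric Theory* 26: 383–405.

Merlevède, F., M. Peligrad, and E. Rio. 2009. "Bernstein Inequality and Moderate Deviations under Strong Mixing Conditions." In *High Dimensional Probability V*, 273–292. IMS.

Patton, A. J., J. F. Ziegel, and R. Chen. 2019. "Dynamic Semiparametric Models for Expected Shortfall (and Value-at-Risk)." *Journal of Econometrics* 211: 388–413.

Pisier, G. 1981. "Remarques sur un résultat non publié de B. Maurey." *Séminaire d'Analyse Fonctionnelle*, exposé 5.

Rakhlin, A., K. Sridharan, and A. Tewari. 2015. "Sequential Complexities and Uniform Martingale Laws of Large Numbers." *Probability Theory and Related Fields* 161: 111–153.

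White, H., T.-H. Kim, and S. Manganelli. 2015. "VAR for VaR: Measuring Tail Dependence Using Multivariate Regression Quantiles." *Journal of Econometrics* 187: 169–188.

Wilms, I., S. Basu, J. Bien, and D. S. Matteson. 2023. "Sparse Identification and Estimation of Large-Scale Vector AutoRegressive Moving Averages." *Journal of the American Statistical Association* 118: 571–582.

Xiao, Z., and R. Koenker. 2009. "Conditional Quantile Estimation for Generalized Autoregressive Conditional Heteroscedasticity Models." *Journal of the American Statistical Association* 104: 1696–1712.

Zambom, A. Z., and B. Saunders. 2026. "Consistent Variable Selection for GARCH-X Models." arXiv:2604.25894.

Zhang, T. 2013. "Multi-Stage Convex Relaxation for Feature Selection." *Bernoulli* 19: 2277–2293.

Zou, H. 2006. "The Adaptive Lasso and Its Oracle Properties." *Journal of the American Statistical Association* 101: 1418–1429.

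## Appendix A: Proofs of Main Theorems

We write "w.h.p." for "with probability tending to one", and call a quantity *negligible* if it is $o(T^{-p})$ for every $p$. By A5, eventually $r<n<m\le T$ and $\kappa\ge T^{-1/2}$. For a scalar series $f$, we use $\|fv\|\le\|f\|_1\|v\|$ and the corresponding bounds for $\|\cdot\|_1$ and $\|\cdot\|_\infty$.

Let $\mathcal V=\{v:v_{[k]}=0\text{ for }k\notin\mathcal S\}$, which has dimension $m$. A2 gives $B\preceq C\Sigma$. Hence $\|v\|^2$, $v^\top Bv$ and $v^\top\Sigma v$ are comparable for vectors with at most one nonzero block outside $\mathcal S$. Define

$$\lambda=g\lambda_0,\qquad\xi=\frac1T\sum_t\psi_\tau(\varepsilon_t)M_t,\qquad Q(v)=-\xi^\top v+\tfrac12v^\top Bv.$$

Let $v^o$ minimize $Q$ on $\mathcal V$, and put $\zeta=\xi-Bv^o$. Then $\zeta$ is orthogonal to $\mathcal V$, and

$$Q(v^o+\delta)-Q(v^o)=-\zeta^\top\delta+\tfrac12\delta^\top B\delta.\tag{5}$$

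For a parameter increment $\delta$ supported on $\mathcal U$, let $\delta_\mu$, $\delta_a$ and $\delta_\beta$ be the increments of $\mu$, $a$ and $1-b$. Define

$$J\delta=\big(\delta_\mu,\ (\delta_a+\delta_\beta\phi)/b\big)\in\mathcal V.$$

The following lemmas assume A1–A6 and are proved in Appendix B.

**Lemma 1.** *For large $T$:*

(i) *$E|q_t-M_t^\top\pi^*|$ and $E\|G_{t,\mathcal U}-J^\top M_t\|^2$ are negligible. The submatrix $H_n$ of $H$ with $r<i\le n$ satisfies $\sigma_{\min}(H_n)/\kappa\to1$.*

(ii) *There is a deterministic matrix $\Lambda$ with $r$ rows and $\|\Lambda\|\le C/\kappa$ such that*
$$\delta_\beta=\Lambda J\delta,\qquad\|\delta\|_\infty\le C(\|J\delta\|_\infty+\|\Lambda J\delta\|_\infty).$$
*The singular values of $J$ lie in $[T^{-C},T^C]$.*

**Lemma 2.** *Let $W$ be a deterministic finite set of vectors of norm at most $C$, each with at most one nonzero block outside $\mathcal S$. Then $\max_{w\in W}|w^\top\xi|=O_p(\sqrt{\log(2|W|)/T})$. Also, with $\xi_{\mathcal V}$ the projection of $\xi$ on $\mathcal V$,*
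$$\|\xi_{\mathcal V}\|+\|v^o\|=O_p(\sqrt{m/T}),\qquad\max_k(\|v^o_{[k]}\|+\|\zeta_{[k]}\|)=O_p(\lambda_0).$$

**Lemma 3.** *Put $\mathcal R(v)=\mathcal L(\pi^*+v)-\mathcal L(\pi^*)-Q(v)$. For every fixed $C_0\ge1$,*
$$\text{(a)}\ \sup_{\|v\|_1\le m\lambda}|\mathcal R(v)|=o_p(\lambda^2),\qquad\text{(b)}\ \sup_{v\in\mathcal V,\ \|v\|\le C_0\sqrt{m/T}}|\mathcal R(v)|=o_p(1/T).$$

**Proof of Theorem 1.**

*Step 1: the series.* In this step $c$ is the eigenvalue bound in A3. By Lemmas 2 and 3, w.h.p.

$$\sup_{\|v\|_1\le m\lambda}|\mathcal R(v)|\le\frac{\lambda^2}{2c},\qquad\|v^o\|_1\le\frac{m\lambda}2,\qquad\max_k(\|v^o_{[k]}\|+\|\zeta_{[k]}\|)\le\frac\lambda2.$$

We work on this event, which does not depend on the iteration. Let $s_l=|\mathcal S_l\triangle\mathcal S|$, so that $s_0=s$, and suppose $s_{l-1}\le s$. Let $F(\delta)$ be the $l$th objective evaluated at $\pi^*+v^o+\delta$. Let $\mathcal O$ be the complement of $\mathcal S\cup\mathcal S_{l-1}$.

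Moving from $0$ to $\delta$ changes the penalty by at least

$$\lambda\sum_{k\in\mathcal O}\|\delta_{[k]}\|-\lambda\sum_{k\in\mathcal S\setminus\mathcal S_{l-1}}\|\delta_{[k]}\|.$$

Also, $|\zeta^\top\delta|\le(\lambda/2)\sum_{k\notin\mathcal S}\|\delta_{[k]}\|$. For $\|\delta\|_1\le m\lambda/2$, equation (5) therefore gives

$$\begin{aligned}F(\delta)-F(0)&\ge\frac c2\|\delta\|^2+\frac\lambda2\sum_{k\in\mathcal O}\|\delta_{[k]}\|-\lambda\sqrt{s_{l-1}}\,\|\delta\|-\frac{\lambda^2}c\\&\ge\frac c4\|\delta\|^2+\frac\lambda2\sum_{k\in\mathcal O}\|\delta_{[k]}\|-\frac{\lambda^2(s_{l-1}+1)}c.\end{aligned}$$

Any such $\delta$ with $F(\delta)\le F(0)$ satisfies

$$\|\delta\|^2\le4\lambda^2(s_{l-1}+1)/c^2\tag{6}$$

and, for large $T$,

$$\|\delta\|_1\le\sqrt{2m}\,\|\delta\|+\sqrt n\sum_{k\in\mathcal O}\|\delta_{[k]}\|\le\frac{Cm\lambda}{\sqrt n}<\frac{m\lambda}2.$$

The convex set $\{F\le F(0)\}$ thus contains zero and misses the sphere $\|\delta\|_1=m\lambda/2$. It lies inside that sphere, so every minimizer satisfies (6).

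The first nonzero coefficient of $a_k/b$ equals that of $a_k$. Hence $\|\pi^*_{[k]}\|\ge\theta_{\min}\ge g^2\lambda$ for $k\in\mathcal S$. The selection threshold is $g\lambda$, so every $k\in\mathcal S_l\triangle\mathcal S$ has $\|\delta_{[k]}\|\ge g\lambda$ once $g\ge3$. By (6), for large $T$,

$$s_l\le\frac{4(s_{l-1}+1)}{c^2g^2}\le\frac{s_{l-1}+1}4.$$

Since the counts are integers, $s_l\le s_{l-1}/2$. By induction the last count is at most $s/T<1$. Thus $\hat{\mathcal S}=\mathcal S$.

*Step 2: the order.* By (5) and Lemma 3(b), uniformly over $\delta\in\mathcal V$ with $\|\delta\|=T^{-1/2}$,

$$\mathcal L(\pi^*+v^o+\delta)-\mathcal L(\pi^*+v^o)\ge c/(2T)-o_p(1/T).$$

By convexity, $(\tilde\mu,\tilde\phi)$ is w.h.p. within $T^{-1/2}$ of $\pi^*+v^o$. Therefore

$$\|\tilde\phi-\phi\|=O_p(\sqrt{m/T}).\tag{7}$$

Put $\omega=\sqrt{rm/T}/\kappa$, so that $\omega\sqrt m\to0$ by A5(iii). The design $\tilde H$ in (2) at $j=r$ satisfies

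$$\|\tilde H-H_n\|\le\sqrt r\,\|\tilde\phi-\phi\|=O_p(\omega\kappa).$$

Lemma 1(i) then gives $\sigma_{\min}(\tilde H)/\kappa\to1$ in probability.

For $j<r$ and any $u\in\mathbb R^j$, the vector $\tilde H(1,-u^\top,0,\dots,0)^\top$ consists of the residuals in (2) at $i=r,\dots,n-1$. Its norm is at least $\sigma_{\min}(\tilde H)$, which exceeds $m/\sqrt T$ w.h.p. So all orders below $r$ are rejected.

For $j=r$ and $u=\beta$, the residuals are the coefficients of $b(\tilde\phi-\phi)$ at lags $r+1,\dots,n$. Their norm is $O_p(\sqrt{m/T})=o_p(m/\sqrt T)$, so $r$ is accepted w.h.p. This proves part 1.

If $\tilde\beta$ is the least squares solution, then $\tilde H(\tilde\beta-\beta)$ is a projection of that residual vector. Hence

$$\|\tilde b-b\|_1\le\sqrt r\,\|\tilde\beta-\beta\|=O_p(\omega).$$

A1 and a Neumann series now give $\|1/\tilde b\|_1\le C$ w.h.p.

*Step 3: the representation.* Define $\tilde J$ as $J$ with $(\tilde\phi,\tilde b)$ in place of $(\phi,b)$. Then $\pi(\theta+\delta)=\pi(\theta)+\tilde J\delta$, and all these vectors lie in $\mathcal V$. If $f$ is the lag polynomial of $J\delta$, then

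$$(\tilde J-J)\delta=\Big(0,\ \frac{(b-\tilde b)f+\delta_\beta(\tilde\phi-\phi)}{\tilde b}\Big).$$

Lemma 1(ii) gives $\|\delta_\beta\|_1\le C\sqrt r\|J\delta\|/\kappa$. Together with (4) and (7), this yields

$$\sup_{\delta\ne0}\frac{\|(\tilde J-J)\delta\|}{\|J\delta\|}=O_p(\omega),\qquad\|\pi(\theta)-\pi^*\|=O_p(\omega\sqrt{m/T})=o_p(T^{-1/2}).\tag{8}$$

Let $\delta^o$ minimize $Q(J\delta)$ over $\delta$ supported on $\mathcal I$. Then

$$w:=J\delta^o=\Pi\xi,\qquad\Pi=J_{\mathcal I}(J_{\mathcal I}^\top BJ_{\mathcal I})^{-1}J_{\mathcal I}^\top.$$

The matrix $\Pi$ is symmetric with range in $\mathcal V$. Its norm is at most $C$, because $B^{1/2}\Pi B^{1/2}$ is an orthogonal projection. Thus $\|w\|$ and $\|(Bw-\xi)_{\mathcal V}\|$ are $O_p(\sqrt{m/T})$. By (8), the vector $\bar w=\pi(\theta+\delta^o)-\pi^*$ satisfies $\|\bar w-w\|=o_p(T^{-1/2})$.

For $\eta$ supported on $\mathcal I$ we have $(Bw-\xi)^\top J\eta=0$. Hence, w.h.p. and uniformly in $\eta$,

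$$\begin{aligned}Q(\bar w+\tilde J\eta)-Q(\bar w)&=(Bw-\xi)^\top(\tilde J-J)\eta+(\bar w-w)^\top B\tilde J\eta+\tfrac12\eta^\top\tilde J^\top B\tilde J\eta\\&\ge c\|J\eta\|^2-o_p(T^{-1/2})\|J\eta\|.\end{aligned}$$

Fix $y>0$. On the ellipsoid $\|J\eta\|=y/\sqrt T$, Lemma 3(b) gives, uniformly,

$$\mathcal L(\pi(\theta+\delta^o+\eta))-\mathcal L(\pi(\theta+\delta^o))\ge cy^2/T-o_p(1/T).$$

The objective is convex and $y$ is arbitrary, so

$$\hat\theta^{\mathcal I}-\theta=\delta^o+\hat\eta,\qquad\|J\hat\eta\|=o_p(T^{-1/2}).\tag{9}$$

This is part 2 with $J_{\mathcal I}^\top M_t$ in place of $G_{t,\mathcal I}$. By Lemma 1, the two vectors differ negligibly in $L_2$. Moreover, the eigenvalues of $J_{\mathcal I}^\top BJ_{\mathcal I}$ and $J_{\mathcal I}^\top\Sigma J_{\mathcal I}$ lie between fixed powers of $T$. The replacement therefore changes these matrices, their inverses and the score negligibly, which proves part 2.

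*Step 4: the uniform error.* The at most $m$ nonzero rows of $\Pi$, and the $r$ rows of $\kappa\Lambda\Pi$, are deterministic vectors in $\mathcal V$ of bounded norm. Lemmas 1(ii) and 2 give

$$\|\delta^o\|_\infty=O_p\Big(\sqrt{\frac{\log(2m)}T}+\frac1\kappa\sqrt{\frac{\log(2r)}T}\Big)=O_p(\Delta).$$

Finally, $\|\hat\eta\|_\infty\le C(1+1/\kappa)\|J\hat\eta\|=o_p(\Delta)$. □

**Proof of Theorem 2.** By Theorem 1, $\check\theta=\hat\theta^{\mathcal U}$ w.h.p., its error is $O_p(\Delta)$ in sup norm, and $\hat\Delta/\Delta\to1$ in probability. Since $g\to\infty$ and $\theta_{\min}\ge g^3\Delta$, thresholding at $g\hat\Delta$ gives $\hat{\mathcal A}=\mathcal A$ w.h.p. Then $\hat\theta=\hat\theta^{\mathcal A}$, and Theorem 1(3) gives the signs.

For normality, take $\mathcal I=\mathcal A$ in (9). Put $v=J_{\mathcal A}(J_{\mathcal A}^\top BJ_{\mathcal A})^{-1}u\in\mathcal V$, and rescale $u$ so that $v^\top\Sigma v=1$. Then $\|v\|\le C$, and $u^\top\Omega u\to1$ by the replacement argument following (9). Also,

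$$\sqrt T\,u^\top(\hat\theta^{\mathcal A}-\theta)_{\mathcal A}=\sqrt T\,v^\top\xi+\sqrt T\,v^\top BJ\hat\eta=\sum_t\frac{\psi_\tau(\varepsilon_t)v^\top M_t}{\sqrt T}+o_p(1).$$

The summands are martingale differences. By A4, their conditional variances sum to $\tau(1-\tau)v^\top\hat\Sigma v$, which tends to $\tau(1-\tau)$ in probability. Their predictable bounds $|v^\top M_t|/\sqrt T$ are w.h.p. all at most $CK\sqrt{m/T}\to0$, so the conditional Lindeberg condition holds. These two conditions imply convergence to $N(0,\tau(1-\tau))$ (Hall and Heyde 1980, Corollary 3.1, with constant limiting variance). □

**Proof of Theorem 3.** Two laws in the class with $\mu=0$ have Kullback–Leibler divergence $T\|\phi-\phi'\|^2/2$, where the series are not truncated. If $x\le\Delta_0/12$, then $x\le1/(6\kappa_0\sqrt T)$ or $x\le\sqrt{\log N/T}/6$.

For $\varrho\in\{1/2,\,1/2+x\}$, let only the first series be relevant, with

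$$\phi^\varrho(z)=\frac z{1-z/2}+\frac{2\kappa_0z}{1+\varrho z}.$$

The two poles are distinct, so the recursion is minimal of order two. Its coefficients are

$$a_1(z)=(1+2\kappa_0)z+(\varrho-\kappa_0)z^2,\qquad\beta_1=1/2-\varrho,\qquad\beta_2=\varrho/2.$$

The rows $i=3,4$ of $H$ form a $2\times2$ matrix with Frobenius norm below 2 and absolute determinant $2\kappa_0(\varrho+1/2)^2\ge2\kappa_0$. Hence $\kappa\ge\kappa_0$, and both laws belong to the class. Their supports differ at $\beta_1$.

Suppose first that $x\le1/(6\kappa_0\sqrt T)$. By the mean value theorem, the divergence between these laws is at most

$$2T\kappa_0^2x^2\sum_{j\ge1}j^2(5/8)^{2j-2}\le14T\kappa_0^2x^2<1/2.$$

Pinsker's inequality bounds their total variation distance by $1/2$. One of the two error probabilities is therefore at least $1/4$.

Suppose instead that $x\le\sqrt{\log N/T}/6$. Start from $\varrho=1/2$, where $b(z)=1-z^2/4$, and add $a_k(z)=xz$ for one $k\in\{2,\dots,N\}$. This cannot decrease $\kappa$, so it gives $N-1$ laws in the class with distinct supports. Each has divergence $8Tx^2/15$ from the starting law. Fano's inequality bounds the maximal error below by

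$$1-\frac{8Tx^2/15+\log2}{\log(N-1)}\ge\frac14.$$

For part 2, take any sequence of laws in the class. A1–A3 hold with common constants, since $\Sigma=I$ and $h_t(0)$ is a positive constant. We have $K=1$ and $m=O(\log^2T)$, so A5 holds, and Proposition 1(2) gives A4. Since $\log N\ge c\log T$, we also have $\Delta\le C\sqrt g\,\Delta_0$. Thus $g^3\Delta\le g^4\Delta_0\le x$ eventually, which is A6. Theorem 2 applies along every such sequence, and this is the uniform statement. □

## Appendix B: Proofs of Lemmas and Proposition 1

**Proof of Lemma 1.** The weighted norm $\sum_i|f_i|e^{ci/r}$ is submultiplicative. By A1 it is bounded for the untruncated series $z^j/b$, $z^ja_k/b$ and $z^ja_k/b^2$, with $0\le j\le r$. Their coefficients beyond lag $n$ therefore have absolute sum at most $Ce^{-cn/r}$, which is negligible by A5(i). Since $r,s\le T$, $EX_{t,k}^2\le C$ and $\kappa\ge T^{-1/2}$, part (i) follows.

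If $f$ is the lag polynomial of $J\delta$, then $bf=\delta_a+\delta_\beta\phi$. The coefficients of $bf$ at lags $r+1,\dots,n$ equal $H_n\delta_\beta$. Let $\Lambda$ multiply by $b$, extract those coefficients, and apply the Moore–Penrose inverse of $H_n$. Then $\|\Lambda\|\le C/\kappa$ and $\delta_\beta=\Lambda J\delta$.

Each component of $\phi$ has bounded $\ell_1$ norm, so $\delta_a=bf-\delta_\beta\phi$ gives the sup-norm bound. That bound implies $\|\delta\|\le C\sqrt m(1+\sqrt T)\|J\delta\|$. The definition of $J$ gives $\|J\delta\|\le C\sqrt{rs}\|\delta\|$, which completes the proof. □

**Proof of Lemma 2.** Each $w\in W$ has at most $2m$ nonzero entries. By A3 and A4, $\max_{w\in W}w^\top\hat\Sigma w\le C$ w.h.p. Given the past, $\psi_\tau(\varepsilon_t)$ has mean zero and range of length one. Iterating Hoeffding's lemma gives, for every real $y$,

$$E\exp\{yTw^\top\xi-y^2Tw^\top\hat\Sigma w/8\}\le1.$$

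Hence $P(|w^\top\xi|>x,\ w^\top\hat\Sigma w\le C)\le2e^{-2Tx^2/C}$. A union bound proves the first claim.

Let $\Pi_0$ be the inverse of the $\mathcal V$-block of $B$, padded with zeros. Then $v^o=\Pi_0\xi$, $\|\Pi_0\|\le C$ and $E\|\xi_{\mathcal V}\|^2\le Cm/T$. This proves the second claim.

For a unit vector $u$ in a single block,

$$u^\top v^o=(\Pi_0u)^\top\xi,\qquad u^\top\zeta=(u-\Pi_0Bu)^\top\xi.$$

Both coefficient vectors have bounded norm, because $\Pi_0B$ is the $B$-orthogonal projection onto $\mathcal V$. Apply the first claim with $u$ ranging over a $1/2$-net, of size at most $5^n$, of the unit sphere of each block. Each block norm is at most twice the maximum over its net, and $\log(4N5^n)\le CT\lambda_0^2$. □

**Proof of Lemma 3.** We combine Maurey's sampling argument (Pisier 1981) with martingale chaining. Rakhlin, Sridharan, and Tewari (2015) give related sequential bounds.

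Fix a set of $d\ge2$ coordinates and put $\ell=\log(dT)$. Let $R$ be deterministic, with $R\ge\sqrt{\ell/T}$ and $KR\to0$. We show that, over vectors supported on these coordinates,

$$\sup_{\|v\|_1\le R}|\mathcal R(v)|=O_p\big(R\sqrt{KR\ell/T}\,\log T+KR^3\big)+o_p\big(R^2/m^2+1/T\big).\tag{10}$$

*Reduction to a martingale.* The check function is 1-Lipschitz. By Lemma 1(i), replacing $Y_t-M_t^\top\pi^*$ by $\varepsilon_t$ changes the loss by $o_p(1/T)$ uniformly. Knight's (1998) identity reads

$$\rho_\tau(\varepsilon_t-y)-\rho_\tau(\varepsilon_t)=-y\psi_\tau(\varepsilon_t)+\Gamma_t(y),\qquad\Gamma_t(y)=\int_0^y\{I(\varepsilon_t\le u)-I(\varepsilon_t\le0)\}\,du.$$

Let $\bar M_t=M_tI(\|M_t\|_\infty\le K)$. These vectors are predictable, and w.h.p. they all equal $M_t$. Write $E_{t-1}$ for expectation given $\mathcal F_{t-1}$.

For $|y|\le KR$, A2 gives $|E_{t-1}\Gamma_t(y)-h_t(0)y^2/2|\le CKRy^2$. Also, $\max_j\hat\Sigma_{jj}\le C$ w.h.p. By A4, uniformly in $v$,

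$$\frac1T\sum_tE_{t-1}\Gamma_t(\bar M_t^\top v)=\tfrac12v^\top Bv+O_p(KR^3)+o_p(R^2/m^2).$$

It remains to bound

$$\mathbb M(v)=\frac1T\sum_t\{\Gamma_t(\bar M_t^\top v)-E_{t-1}\Gamma_t(\bar M_t^\top v)\}.$$

*Increments.* On $[-KR,KR]$, the function $\Gamma_t$ is Lipschitz with constant $I_t=I(|\varepsilon_t|\le KR)$, and $p_t=E_{t-1}I_t\le CKR$. Define the random Euclidean seminorm

$$|v|_*^2=\frac1T\sum_t(I_t+p_t)(\bar M_t^\top v)^2.$$

By the Cauchy–Schwarz inequality, $|\mathbb M(v)-\mathbb M(v')|\le\sqrt2\,|v-v'|_*$.

For square-integrable martingale differences $U_t$, Theorem 2.1 of Bercu and Touati (2008) states that

$$P\Big(\Big|\sum_tU_t\Big|\ge x,\ \sum_t(U_t^2+E_{t-1}U_t^2)\le y\Big)\le2e^{-x^2/(2y)}.$$

Let $U_t$ be the summands of $T\{\mathbb M(v)-\mathbb M(v')\}$, and put $y_t=\bar M_t^\top(v-v')$. Then $U_t^2\le2(I_t+p_t)y_t^2$ and $E_{t-1}U_t^2\le p_ty_t^2$. For deterministic $v,v'$ in the ball and $\sigma,x>0$, it follows that

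$$P\big(|\mathbb M(v)-\mathbb M(v')|\ge\sigma\sqrt{6x/T},\ |v-v'|_*\le\sigma\big)\le2e^{-x}.\tag{11}$$

*Size of the seminorm.* The variables $V_t=I_t\bar M_{t,j}^2/K^2$ lie in $[0,1]$, so $E_{t-1}e^{V_t}\le\exp(2E_{t-1}V_t)$. By Markov's inequality, $\sum_tV_t\le2\sum_tE_{t-1}V_t+\ell$ for all $d$ coordinates, with probability at least $1-1/T$. For the coordinate vectors $e_j$ this gives, w.h.p.,

$$\max_j|e_j|_*^2\le CKR+K^2\ell/T\le C_1KR,$$

since $K^2\ell/T\le(KR)^2$. Put $\sigma_0=R\sqrt{C_1KR}$.

*Chaining.* Let $\mathcal N_l$ be the deterministic set of averages of $4^l$ elements of $\{0,\pm Re_j\}$. For $T\ge3$, its size is at most $\exp(4^l\ell)$.

Every $v$ in the ball is the mean of a random element of $\{0,\pm Re_j\}$. Given the data, the average of $4^l$ independent copies has expected squared $|\cdot|_*$-distance at most $\sigma_0^24^{-l}$ from $v$. So there are points $v_l\in\mathcal N_l$ with $v_0=0$ and $|v-v_l|_*\le\sigma_02^{-l}$.

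Apply (11) to every pair in $\mathcal N_l\times\mathcal N_{l-1}$, with $\sigma=3\sigma_02^{-l}$ and $x=3\cdot4^l\ell$. The total failure probability is at most $2\sum_{l\ge1}\exp(-4^l\ell)\to0$. Since all pairs are covered, the chain may depend on the data.

Each link contributes at most $C\sigma_0\sqrt{\ell/T}$. Stopping at $l=\lceil\log_2T\rceil$ leaves an error of at most $\sqrt2\sigma_0/T$. Hence $\sup|\mathbb M|\le C\sigma_0\sqrt{\ell/T}\log T$ w.h.p., which proves (10).

*Conclusion.* For (a), use all coordinates and $R=m\lambda$. Then $\ell\le CT\lambda_0^2$, and (10) divided by $\lambda^2$ is

$$O_p\big(\sqrt{Km^3\lambda_0}\,\log T+Km^3g\lambda_0\big)+o_p(1)=o_p(1).$$

For (b), use the coordinates of $\mathcal V$ and $R=C_0m/\sqrt T$. Then $\ell\le2\log T$, and (10) multiplied by $T$ is

$$O_p\Big(\sqrt{Km^3T^{-1/2}\log^3T}+Km^3T^{-1/2}\Big)+o_p(1)=o_p(1).$$

In both cases the requirements on $R$ follow from A5 and A6. □

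**Proof of Proposition 1.** Each entry of $\hat\Sigma$ or $\hat B$ is the average of a stationary sequence $W_t$ with $|W_t|\le C|M_{t,i}M_{t,j}|$. Its mixing coefficient at a distance $l>n$ is at most $\chi(l-n)$.

*Case 1.* Take $K=(NT)^{1/(2+\nu)}\log T$. Markov's inequality gives the first part of A4, and A5(ii) holds for small $c_0$.

Truncate $W_t$ at $T^{\nu/4}$. Since $E|W_t|^{1+\nu/2}\le C$, the discarded part has $L_1$ norm $O(T^{-\nu^2/8})$. Variables bounded by $A$ with mixing coefficient $\chi$ have covariance at most $4A^2\chi$ in modulus. The truncated average therefore has variance at most

$$CT^{\nu/2}(n/T+T^{-\nu})=O(T^{-\nu/2}),$$

provided $c_0\le1-\nu$. Each entry thus has $L_1$ error $O(T^{-\nu^2/8})$. Summing over the $(1+Nn)^2$ entries proves A4 for small $c_0$.

*Case 2.* A5(ii) and the first part of A4 are immediate. Set $W_t$ to zero when either regressor exceeds $K$ in modulus. W.h.p. this changes no observation. By the Cauchy–Schwarz inequality, it changes each mean by $o(T^{-1/2})=o(m^{-2})$.

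Split the times into residue classes modulo $2n$. Each class has length $T'\asymp T/n$ and mixing coefficients at most $e^{-cl}$. For $T'\ge4$ centered variables bounded by $A$ with this mixing rate, Theorem 1 of Merlevède, Peligrad, and Rio (2009) bounds the probability that their sum exceeds $y$ in modulus by

$$2\exp\Big(-\frac{c'y^2}{T'A^2+Ay\log T'\log\log T'}\Big),$$

where $c'$ depends only on $c$. Take $A=CK^2$ and fix $x\in(0,1)$. The probability that some class average deviates from its mean by more than $x/m^2$ is at most

$$Cn(1+Nn)^2\exp\Big(-\frac{cx^2T}{nm^4K^4\log^2T}\Big).$$

The logarithm of the prefactor is $O(T\lambda_0^2)$, and $nm^4K^4\lambda_0^2\log^2T\to0$. The bound therefore tends to zero, which proves A4. □
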